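# Sharp Rates and Root-n Inference for the Edge Weights of Sparse, Smooth Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Averages of conditional covariances and correlations give edge weights that remain meaningful when data are not Gaussian. The usual confidence intervals for these weights require regression estimates that converge faster than $n^{-1/4}$. We determine what is actually required when the graph is sparse. Consider $n$ observations from a density on $[0,1]^p$ whose logarithm is a sum of uniformly $s$-Hölder terms, each involving at most $r\ge2$ features. The graph is unknown and has degree at most $\Delta\ge r$. The constants of the model are fixed and known, and $\log p$ may grow like a small power of $n$. For each of the three weights of Xiang & Simon (2020), and every $s>0$, we show that the minimax value of the largest error over all pairs has exact order
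$$\sqrt{\frac{\log p}{n}}+\Big(\frac{\sqrt{\log p}}{n}\Big)^{4s/(4s+r-1)}.$$
If $s>(r-1)/4$, our estimators give asymptotically valid Wald intervals, simultaneously for all pairs. If $s<(r-1)/4$, no uniformly valid interval of root-$n$ length exists, even for one pair. The lower bound extends to every measure that vanishes under conditional independence and responds linearly to a simple weak correlation.

## 1. Introduction

Networks of genes, proteins and brain regions are commonly summarized by a weighted graph. Its nodes are measured features $X_1,\dots,X_p$, and the weight of a pair describes the dependence that remains after adjusting for all other features. To interpret such a graph, one needs to know how accurate its weights are. For Gaussian data the weight is the partial correlation, and the answer is known. In a sufficiently sparse graph all weights can be estimated to within $\sqrt{\log p/n}$, with valid confidence intervals (Ren et al., 2015).

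Xiang & Simon (2020) studied three weights that do not rely on Gaussianity. For a pair $I=\{i,j\}$, their preferred one is
$$\frac{\mathrm E[\mathrm{Cov}(X_i,X_j\mid X_{-I})]}{\sqrt{\mathrm E[\mathrm{Var}(X_i\mid X_{-I})]\ \mathrm E[\mathrm{Var}(X_j\mid X_{-I})]}}.$$
They obtained Wald intervals for fixed $p$, assuming that regressions on the other $p-2$ features can be fitted with error $o(n^{-1/4})$. This leaves several questions. When is root-$n$ inference on a nonparametric graph possible at all? How much does sparsity help if the graph is unknown? Would a different measure of dependence be easier to estimate?

We answer these questions for bounded-degree graphical models on $[0,1]^p$ with $s$-Hölder interactions among at most $r$ features. Three dimensions might be expected to govern the problem:

- the number $p-2$ of conditioning features;
- the number of neighbors of the pair, which can reach twice the degree $\Delta$;
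- the interaction order $r$, which governs density estimation.

The correct dimension is $r-1$. Root-$n$ inference is possible above smoothness $(r-1)/4$ and impossible below it. For pairwise models, which include all positive densities that are Markov to a tree or a square grid, the threshold is $1/4$, whatever the fixed degree. Throughout the range $(r-1)/4<s\le(r-1)/2$, valid Wald intervals exist although no regression method is uniformly faster than $n^{-1/4}$.

We also find the minimax rate below the threshold, with the exact power of $\log p$ when $\log p$ is at most a small power of $n$. It is the same for all three weights. This includes the expected conditional correlation, which Xiang & Simon found harder to estimate.

## 2. Related Work

Earlier work is of two kinds. The first treats one functional and ignores the graph. For smooth integral functionals of a $D$-variate density, the rate $n^{-1/2}+n^{-4s/(4s+D)}$ goes back to Bickel & Ritov (1988), Birgé & Massart (1995) and Kerkyacharian & Picard (1996). Robins et al. (2008, 2009, 2017) obtained this rate for the expected conditional covariance and related functionals, with $D$ covariates and a sufficiently smooth covariate density, using higher-order influence functions. Liu et al. (2017), Newey & Robins (2018) and McClean et al. (2024) give further estimators that reach root-$n$ inference when $s>D/4$.

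Applied to our problem, these Hölder results have $D=p-2$, or $D$ as large as $2\Delta$ if the neighborhoods were revealed. Some structural assumption is unavoidable. Without one, conditional independence cannot be tested (Shah & Peters, 2020). If only regression error rates are assumed, first-order estimators are already rate optimal (Balakrishnan et al., 2023).

The second kind uses the graph but has a different target. Stone (1994) and Vandermeulen et al. (2024) show that the interaction order, or the clique size, governs density estimation. Gao et al. (2025) find the sample complexity of learning poly-forests, including nonparametric ones. Kwon et al. (2026) prove consistent selection of general undirected graphs for fixed $p$ and smoothness above 2. We know of no earlier minimax rate or sharp inference threshold for the edge weights of a nonparametric graphical model.

We borrow several ideas. Truncating higher-order corrections according to the product of their resolutions comes from Robins et al. (2008, 2017), and our lower bound adapts the hidden-confounding construction of Robins et al. (2009). Dividing out fitted interactions resembles interaction screening (Vuffray et al., 2016). Our choice of conditioning set follows the comparison rules of Goldenshluger & Lepski (2011) and Misra et al. (2020). The new ingredients are an expansion in which no two unknown factors share more than $r-1$ variables (Lemma 1), and a bound that controls all orders of this expansion at once (Lemma 3).

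## 3. Dependence Measures in a Sparse Model

Fix $I=\{i,j\}$. Let $e_i=X_i-\mathrm E[X_i\mid X_{-I}]$, $V_i=\mathrm E[e_i^2]$ and $\tilde e_i=e_i/\mathrm{Var}(X_i\mid X_{-I})^{1/2}$, and likewise for $j$. Let $\varrho=\mathrm{Corr}(X_i,X_j\mid X_{-I})$. The *expected conditional covariance*, *expected conditional correlation* and *scaled expected conditional covariance* are
$$\Psi_1^I=\mathrm E[e_ie_j],\qquad \Psi_2^I=\mathrm E[\varrho],\qquad \Psi_3^I=\Psi_1^I/\sqrt{V_iV_j}.$$
Their nonparametric influence functions are
$$D_1^I=e_ie_j-\Psi_1^I,\qquad D_2^I=\tilde e_i\tilde e_j-\frac{\varrho}{2}(\tilde e_i^2+\tilde e_j^2-2)-\Psi_2^I,$$
$$D_3^I=\frac{e_ie_j}{\sqrt{V_iV_j}}-\frac{\Psi_3^I}{2}\Big(\frac{e_i^2}{V_i}+\frac{e_j^2}{V_j}\Big).$$
Let $\sigma_k^I$ be the standard deviation of $D_k^I$.

We write $\|\cdot\|_s$ for the usual Hölder norm. It bounds all derivatives up to order $\lceil s\rceil-1$, together with the Hölder constants, of exponent $s-\lceil s\rceil+1$, of the highest ones. Fix $s>0$, $L>0$ and integers $2\le r\le\Delta$, and let $p\ge r+1$.

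**Assumption 1** *The distribution $P$ has a density on $[0,1]^p$ proportional to*
$$\exp\Big\{\sum_{C\in\mathcal H}\theta_C(x_C)\Big\},$$
*where $\mathcal H$ is a family of sets of at most $r$ features, each feature shares a set with at most $\Delta$ other features, and $\|\theta_C\|_s\le L$ for all $C$.*

Let $\mathscr M$ be the class of these distributions. Both $\mathcal H$ and the $\theta_C$ are unknown. By the Hammersley–Clifford theorem, a positive density has such a factorization whenever its graph has degree at most $\Delta$ and cliques of size at most $r$. Larger cliques are also allowed if their interactions have low order. We assume neither correlation decay nor a minimum edge strength.

The condition $r\le\Delta$ is mild. In a graph of degree at most $\Delta$, a clique of size $\Delta+1$ is an entire connected component.

## 4. Estimating the Weights

We observe $n$ independent draws $o_1,\dots,o_n$ from $P\in\mathscr M$. Put
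$$d=r-1,\qquad \rho=\Big(\frac{\sqrt{\log p}}{n}\Big)^{4s/(4s+d)},\qquad R_{n,p}=\sqrt{\frac{\log p}{n}}+\rho .$$
Estimators may depend on $(s,r,\Delta,L)$. Constants, including those in $\lesssim$ and $\asymp$, depend only on these four numbers unless stated otherwise. In Theorems 1–3, $k\in\{1,2,3\}$, $n$ is sufficiently large, and $c_0>0$ is a sufficiently small constant. Proofs are in the supplementary material.

**Theorem 1** *If $\log p\le n^{c_0}$, then*
$$\inf_{\widehat\Psi}\ \sup_{P\in\mathscr M}\ \mathrm E_P\max_I\big|\widehat\Psi^I-\Psi_k^I(P)\big|\ \asymp\ R_{n,p}.$$

For $s\ge d/4$ this is the Gaussian rate $\sqrt{\log p/n}$. The upper bound follows from a linear expansion that holds for all pairs at once.

**Theorem 2** *There are estimators $\widehat\Psi_k^I,\hat\sigma_k^I$ and constants $c,C_0>0$ with the following property. For every $P\in\mathscr M$ and every $u$ with $\log p\le u\le n^{c_0}$, with probability at least $1-C_0e^{-u}$,*
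$$\max_I\Big|\widehat\Psi_k^I-\Psi_k^I-\frac1n\sum_{\ell=1}^nD_k^I(o_\ell)\Big|\le C_0\Big(\rho\sqrt{\frac{u}{\log p}}+n^{-1/2-c}\Big)\tag{1}$$
*and $\max_I|\hat\sigma_k^I/\sigma_k^I-1|\le C_0n^{-c}$.*

### 4.1. Constructing the Estimator

For each pair $I$ and each candidate conditioning set $W$ of at most $4\Delta$ features, we fit a crude pilot density for $X_{I\cup W}$. Any polynomial rate of uniform convergence suffices, so the pilot uses only about $\sqrt n$ observations. We form the usual one-step estimator from the remaining data, and then estimate its bias.

The bias is at least quadratic in the errors of the fitted conditional moments. Each such error is a series in the errors of the fitted interactions. Taking a conditional moment integrates out at least one argument of each interaction involved, which is why $r-1$ appears. We rewrite the interaction errors in terms of linear functionals of $P$, and estimate the resulting products without bias at suitable resolutions. Finally, we choose the set $W$ whose estimate changes least when more features are added.

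### 4.2. Limits of Plug-in Estimators

The class $\mathscr M$ contains the densities $1+(2x_1-1)g(x_3,\dots,x_{d+2})$ for all $g$ in a small Hölder ball. The classical lower bound for estimating the conditional mean of $X_1$ is then $n^{-s/(2s+d)}$ (Stone, 1982). So the $o(n^{-1/4})$ condition cannot hold uniformly when $s\le d/2$, whichever learner is used. The remainder in (1) is negligible as soon as $s>d/4$.

### 4.3. Confidence Intervals

Let $q_\alpha$ be the $\alpha$-quantile of the standard normal distribution, and consider the intervals
$$\widehat\Psi_k^I\pm q\,\hat\sigma_k^I/\sqrt n.\tag{2}$$

**Theorem 3** *Fix $\alpha\in(0,1/2)$.*

*(a) Let $s>(r-1)/4$, $\log p\le n^{c_0}$ and $n\to\infty$. With $q=q_{1-\alpha/2}$, each interval (2) has coverage $1-\alpha+o(1)$. With $q=q_{1-\alpha/\{p(p-1)\}}$, all the intervals cover simultaneously with probability at least $1-\alpha-o(1)$. Both statements are uniform over $\mathscr M$.*

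*(b) Let $s<(r-1)/4$. Any interval for a single $\Psi_k^I$ with coverage at least $1-\alpha$ throughout $\mathscr M$ has worst-case expected length at least $c_\alpha n^{-4s/(4s+r-1)}$, with $c_\alpha>0$. This is of larger order than $n^{-1/2}$.*

In case (a), the intervals have the same asymptotic length as if the graph and all the conditional moments were known.

### 4.4. Other Measures of Dependence

The obstruction is not particular to these three measures. Divide the features into $J=\lfloor p/(r+1)\rfloor$ blocks of size $r+1$, with some possibly left over. Let $\mathcal I$ consist of the first pair in each block. Under $P_\tau$, these pairs are independent with density
$$f_\tau(x_i,x_j)=1+\tau(2x_i-1)(2x_j-1),$$
and all other features are independent and uniform. For $I\in\mathcal I$, direct calculation gives
$$\Psi_1^I(P_\tau)=\tau/36,\qquad\Psi_2^I(P_\tau)=\Psi_3^I(P_\tau)=\tau/3.\tag{3}$$

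**Theorem 4** *For each $\beta\in(0,1)$ there is $c_\beta>0$ such that the following holds when $\log p\le n$ and $\tau=c_\beta R_{n,p}$. We have $P_\tau\in\mathscr M$, and $P_\tau^n$ is within total variation $\beta$ of a mixture of laws $P^n$, $P\in\mathscr M$, under each of which some pair in $\mathcal I$ is conditionally independent given the rest.*

*Consequently, if $\Phi^I(P)$ is any measure that vanishes under conditional independence, then*
$$\inf_{\widehat\Phi}\sup_{P\in\mathscr M}\mathrm E_P\max_I|\widehat\Phi^I-\Phi^I(P)|\ \ge\ \frac{1-\beta}{2}\,\min_{I\in\mathcal I}|\Phi^I(P_\tau)|.$$

Thus no such measure that gives the edges of $P_\tau$ a weight of order $\tau$ can be estimated at a better rate than $\Psi_1,\Psi_2,\Psi_3$.

## 5. Discussion

In a sparse, smooth graphical model, the difficulty of estimating edge weights is set by the interaction order minus one. The degree does not affect the exponent, and the number of features enters only through $\log p$. Good prediction is sufficient for inference on the weights, but it is not necessary.

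These results have limits. The estimators are theoretical constructions: they search over $p^{O(\Delta)}$ sets, their constants grow quickly with $\Delta$, and we report no experiments. The features are bounded, and the constants of the model are known. We attain the efficiency bound of the unrestricted model, and do not claim that it is the bound within $\mathscr M$. At $s=(r-1)/4$ we obtain the rate but not Wald intervals. Finally, a nonzero weight implies an edge, but a zero weight does not exclude one.

## Supplementary Material

Integrals are over unit cubes, with respect to Lebesgue measure unless another measure is shown. For functions, $O(\cdot)$ refers to the supremum norm. Put
$$\kappa=\frac2{4s+d},\qquad\gamma=\frac{d\kappa}2\in(0,1),\qquad\rho_u=\rho\sqrt{u/\log p}.$$
Then $2s\kappa=1-\gamma$, $\rho=(\sqrt{\log p}/n)^{1-\gamma}$ and $\rho_u\le n^{-(1-\gamma)}\sqrt u$. We also use $r\le2d$. The constant $c_0$ is chosen last.

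### A. Reduction to a Fixed Dimension

Fix $I$. Let $W^*$ be the set of features outside $I$ that share a member of $\mathcal H$ with $i$ or $j$, so $|W^*|\le2\Delta$. In Sections A–E we fix $W\supseteq W^*$, disjoint from $I$, with $|W|\le4\Delta$. The estimator is defined in the same way for sets not containing $W^*$, but we need no guarantee for them. Write $U=I\cup W$ and $x=(y,z)=(x_I,x_W)$, and let
$$\mathcal C=\{C\subseteq U:\ |C|\le r,\ C\cap I\ne\emptyset\}.$$

The density $f$ of $X_U$ is proportional to $\int\exp\{\sum_{C\cap U\neq\emptyset}\theta_C\}\,d\pi(x_{-U})$, where $\pi$ is a probability measure that does not depend on $x_U$. The exponent has at most $|U|2^\Delta$ terms. Those that meet $I$ depend only on $x_U$ and come out of the integral. Hence, for a constant $L_1$, $f$ belongs to the known class $\mathcal F$ of densities satisfying
$$\|\log f\|_s\le L_1,\qquad\log f(y,z)=\vartheta_0(z)+\sum_{C\in\mathcal C}\vartheta_C(x_C)\tag{4}$$
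for some functions $\vartheta_0,\vartheta_C$. Moreover, the conditional density of $X_I$ given $X_{-I}$ is $f(y\mid z)$.

**The pilot.** Use $\lceil\sqrt n\rceil$ observations to form a histogram with $\lfloor n^{1/(8|U|)}\rfloor$ bins per axis. By Hoeffding's inequality, all cell frequencies are within $n^{-1/6}$ of their means, except with probability at most $\exp(-n^{1/6})$. The uniform error of the histogram is then $O(n^{-1/24}+n^{-\min(s,1)/(8|U|)})$.

Let $\hat f\in\mathcal F$ be the element nearest to the histogram in a fixed finite $n^{-1}$-net of $\mathcal F$, in the supremum norm. On the same event,
$$\|\hat f-f\|_\infty\le\delta:=n^{-c_1}$$
for a constant $c_1\in(0,1/24)$. Until Section F we condition on such a pilot, and call a quantity *known* if it is determined by $\hat f$. Set $M=\lceil2/c_1\rceil$, so that $\delta^M\le n^{-2}$.

**The remainder.** Let $\phi(y)=(y_1,y_2,y_1^2,y_2^2,y_1y_2)$ and $\mu(z)=\int\phi(y)f(y\mid z)\,dy$. Let $f_W$ be the density of $X_W$. Each of $\Psi_1,\Psi_2,V_i,V_j$ has the form
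$$\Psi=\int F(\mu(z))f_W(z)\,dz .$$
Conditional densities from $\mathcal F$ are at least $e^{-2L_1}$. The moment vectors of all densities with this lower bound form a bounded convex set, on which both variances are at least $e^{-2L_1}/12$. So the derivatives of $F$ up to order $M$ are bounded there.

Put $\chi=F(\mu)+\nabla F(\mu)^\top(\phi-\mu)$. The influence function of $\Psi$ is $\chi-\Psi$. Define $\hat\mu,\hat\chi$ from $\hat f$, and let $\eta=\mu-\hat\mu=O(\delta)$. Taylor's theorem gives $\Psi=\int\hat\chi f+\mathrm{Rem}$, where
$$\mathrm{Rem}=\sum_{2\le|\alpha|<M}\int\frac{\partial^\alpha F(\hat\mu)}{\alpha!}\,\eta^\alpha f_W\,dz+O(n^{-2}).\tag{5}$$
Sections B–E prove the following.

**Proposition 1** *There are a constant $c>0$ and an estimator, computed from $\hat f$ and the non-pilot observations, such that for $\log p\le u\le n^{2c_0}$, with probability $1-O(e^{-u})$,*
$$|\widehat{\mathrm{Rem}}-\mathrm{Rem}|\lesssim\rho_u+n^{-1/2-c}.$$

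### B. Expanding the Regression Error

An *observable* is a function
$$\psi(x_B)=\int a(x)\,(f-\hat f)(x)\,dx_{U\setminus B},\qquad B\subseteq U,$$
where $a$ is known and $\|a\|_s\lesssim1$. It satisfies $\|\psi\|_s\lesssim1$ and $\psi=O(\delta)$.

Consider a finite collection $\xi$ of $[0,1]$-valued variables that includes the coordinates of $z$. We call these coordinates the *roots*. A *branch* is a function of $z$ of the form
$$\int w(\xi)\prod_t\psi_t(\xi_{V_t})\,d\xi_{\text{non-root}}.$$
Here $w=O(1)$ is known, there is at least one factor, each $\psi_t$ is an observable, and each $V_t$ is a list of distinct variables. We also require:

- **(B1)** each factor contains at most $d$ roots;
- **(B2)** any two factors share at most $d$ variables;
- **(B3)** the factors are ordered so that each has at most $r$ variables that are roots or occur in an earlier factor.

**Lemma 1** *Up to $O(n^{-2})$, each coordinate of $\eta$ is a sum of $O(1)$ branches, each with fewer than $M$ factors and $O(1)$ variables. The sum depends on $f$ only through its observables.*

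*Proof.* For $C\subseteq U$, define the ANOVA projection
$$A_Cg=\sum_{B\subseteq C}(-1)^{|C\setminus B|}\int g\,dx_{U\setminus B}.\tag{6}$$
These projections are mutually orthogonal and sum to the identity. Also, $A_Cg=0$ if $g$ does not depend on some coordinate in $C$. Let $\Gamma=f/\hat f$.

*Step 1: centering.* We claim that
$$\Gamma=g_0(z)\prod_{C\in\mathcal C}\{1+h_C(x_C)\},\qquad h_C=O(\delta),\qquad h_C=A_Ch_C+O(\delta^M).\tag{7}$$
By (4), the first two statements hold with $1+h_C=\exp(A_C\log\Gamma)$.

To obtain the third, treat the sets $C$ in order of decreasing size. Write
$$\tilde h=h_C-A_Ch_C=\sum_{B\subsetneq C}A_Bh_C.$$
Multiply $1+h_C$ by $e^{-\tilde h}$. For each $B\subsetneq C$, multiply $1+h_B$ by $\exp(A_Bh_C)$, or multiply $g_0$ by it if $B\cap I=\emptyset$. The overall product is unchanged.

If $\tilde h=O(\delta^\ell)$ with $\ell\ge1$, the new $h_C$ equals the old $A_Ch_C$ plus $O(\delta^{\ell+1})$. So the new $\tilde h$ is $O(\delta^{\ell+1})$. Repeat this $M$ times. Only $C$ and its proper subsets are affected, so sets already treated stay unchanged. This proves (7).

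*Step 2: inversion.* For nonempty $\mathcal S\subseteq\mathcal C$, put $h_{\mathcal S}=\prod_{C\in\mathcal S}h_C$. Define
$$G=\sum_{\mathcal S\neq\emptyset}h_{\mathcal S},\qquad\bar G=\int G\,dy,\qquad v=\int\Gamma\,dy-1,\qquad\Gamma_C=A_C\Gamma\quad(C\in\mathcal C).$$
All of these are $O(\delta)$, and $\Gamma=(1+v)(1+G)/(1+\bar G)$. For $C\in\mathcal C$, $A_C$ annihilates functions of $z$, so
$$\Gamma_C=A_C\Big[(1+v)\,G\sum_{\ell=0}^{M-1}(-\bar G)^\ell\Big]+O(\delta^M).$$
The bracket is a signed sum of terms
$$v(z)^e\,h_{\mathcal S_0}(y,z)\prod_{\ell\ge1}\int h_{\mathcal S_\ell}(y^\ell,z)\,dy^\ell,\qquad e\in\{0,1\},\tag{8}$$
where the $y^\ell$ are separate copies of $y$ and the last product may be empty. Count $v$ and each individual $h_{C'}$ as a factor. The terms with one factor add up to $\sum_{C'}h_{C'}$, and by (7) their projection is $h_C+O(\delta^M)$. Therefore
$$h_C=\Gamma_C-A_C\big[\text{signed terms (8) with at least two factors}\big]+O(\delta^M).\tag{9}$$

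Any two factors of (8) share at most $d$ variables. Indeed, each $h$-factor contains a coordinate of its copy of $y$, and $h$-factors that use the same copy have different index sets. So their variable sets are distinct and have size at most $r$. Each also contains at most $d$ coordinates of $z$, which bounds its overlap with $v$.

*Step 3: substitution.* Since $f(y\mid z)$ is proportional to $\hat f(y\mid z)(1+G)$,
$$\eta(z)=\frac{\int(\phi-\hat\mu)\,\hat f(y\mid z)\,G\,dy}{1+\int\hat f(y\mid z)\,G\,dy}.$$
Expand the denominator to order $M$, with a separate copy of $y$ for each integral. This gives integrals of known weights times products of $h$-factors. They satisfy (B1)–(B3), by the argument just given.

Now repeatedly replace an $h$-factor using (9). Write out $A_C$ by (6), and give every new integration variable a fresh name. Discard any term with $M$ or more factors, since it is $O(\delta^M)$. Each resulting term has either more factors, or the same number of factors and one fewer $h$-factor. So the process ends after $O(1)$ steps, leaving only factors $\Gamma_C$ and $v$.

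We check that a replacement preserves (B1)–(B3). Let $V$, with $|V|\le r$, be the variable set of the replaced factor. The new factors use only variables in $V$ and fresh variables. This gives (B1), and it gives (B2) between a new and an old factor. Step 2 gives (B2) between two new factors.

For (B3), insert the new factors at the position of the old one, with $v$ first if it is present. The non-fresh variables of $v$ lie in $V$. Every other new factor has at most $r$ variables. Later factors acquire no new overlaps.

Finally, $v$ is an observable with $a=1/\hat f$. By (6), $\Gamma_C=A_C(\Gamma-1)$ is a signed sum of such observables on subsets of $C$. Shrinking the variable set of a factor preserves (B1)–(B3). ∎

### C. Expanding the Remainder

Let $\Pi_l$ be the $L_2$ projection onto piecewise polynomials of degree less than $s$ on dyadic cubes of side $2^{-l}$. Put $Q_0=\Pi_0$ and $Q_l=\Pi_l-\Pi_{l-1}$.

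For scalars $x,x'$, let $E_l(x,x')$ equal $2^l$ if they lie in the same dyadic interval of length $2^{-l}$, and $0$ otherwise. The kernel of $\Pi_l$ is bounded in absolute value by a constant times the product of $E_l$ over the coordinates. The same holds for $Q_l$, with $E_{\max(l-1,0)}$. By local Taylor approximation, every observable satisfies
$$\psi-\Pi_l\psi=O(2^{-ls}),\qquad\Pi_l\psi=O(\delta),\qquad Q_l\psi=O(\min\{\delta,2^{-ls}\}).\tag{10}$$

Let $l_*=\lceil(2/s)\log_2n\rceil$. In each branch, replace every $\psi_t$ by $\sum_{l\le l_*}Q_l\psi_t$ and multiply out. The error is $O(n^{-2})$. Each factor now has a level $l_t$, and we define its *cost* to be $\lambda_t=l_t/\log_2n$. The cost of a set of factors is the sum of their costs.

Call a branch with assigned levels *light* if its cost is at most $\kappa/2$, and *heavy* otherwise. Collecting the two kinds gives $\eta=\eta^-+\eta^++O(n^{-2})$, where $\eta^-$ is the light part. Both parts are $O(1)$ by (10).

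Write a monomial in (5) as $\eta_1\cdots\eta_b$, where $b\ge2$ and coordinates may repeat. Up to $O(n^{-2})$,
$$\prod_\ell\eta_\ell=(1-b)\prod_\ell\eta_\ell^-+\sum_\ell\eta_\ell\prod_{\ell'\ne\ell}\eta_{\ell'}^-+\sum_{\substack{H\subseteq\{1,\dots,b\}\\|H|\ge2}}\ \prod_{\ell\in H}\eta_\ell^+\prod_{\ell\notin H}\eta_\ell^-.\tag{11}$$
Multiply (11) by $f_W$. In the middle sum, use
$$f_W\eta_\ell=\int(\phi_\ell-\hat\mu_\ell)(f-\hat f)\,dy,$$
which is a single observable. In the other terms, write $f_W$ as the known function $\hat f_W$ plus the observable $f_W-\hat f_W$. We call either of these observables the *outer factor*, and expand it into levels up to $l_*$ as well.

It follows that $\mathrm{Rem}$ is, up to $O(n^{-2})$, a sum of $O((\log n)^{M^2})$ *diagrams*
$$T=\int w(\xi)\prod_{t=1}^m(Q_{l_t}\psi_t)(\xi_{V_t})\,d\xi,\qquad2\le m\le M^2,\tag{12}$$
with $w=O(1)$ known. A diagram consists of branches that share only roots, and at most one outer factor, whose variables are the roots. By (11), every diagram has one of two types:

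- **Type I:** all its branches are light.
- **Type II:** at least two of its branches are heavy.

### D. The Variance of a Diagram

Give each factor in (12) its own block of $N$ observations. In the definition of $Q_{l_t}\psi_t$, replace $f(x)\,dx$ by the empirical measure of that block. The resulting estimator $\widehat T$ is unbiased. For a set $S$ of factors, define
$$\Omega(S)=\sum_\nu\Big\{\sum_{t\in S:\,\nu\in V_t}\lambda_t-\max_{t\in S:\,\nu\in V_t}\lambda_t\Big\},$$
where $\nu$ ranges over the variables that occur in $S$.

**Lemma 2** $\ \mathrm{Var}(\widehat T)\lesssim\sum_{S\ne\emptyset}\delta^{2(m-|S|)}N^{-|S|}n^{\Omega(S)}$.

*Proof.* Write each empirical measure as $P$ plus its centered part, and multiply out. Then $\widehat T-T$ is a sum over nonempty $S$. The term for $S$ applies the independent centered empirical measures to the kernel
$$K_S\big((x^t)_{t\in S}\big)=\int w\prod_{t\notin S}Q_{l_t}\psi_t\ \prod_{t\in S}a_t(x^t)\,Q_{l_t}(\xi_{V_t},x^t_{B_t})\,d\xi .$$
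Its second moment is at most $N^{-|S|}\mathrm E[K_S^2]$.

Bound the factors outside $S$ by $O(\delta)$, and the remaining kernels by products of the $E_l$. The integral then factorizes over variables. For one variable with levels $l_1\ge\dots\ge l_q$, nesting of dyadic intervals gives
$$\int\prod_{t=1}^qE_{l_t}(\xi,x^t)\,d\xi=\prod_{t=2}^qE_{l_t}(x^1,x^t).\tag{13}$$
The square of (13) has integral $2^{l_2+\dots+l_q}$. Different variables involve different coordinates of the $x^t$, the density $f$ is bounded, and shifting levels by one changes only constants. Hence $\mathrm E[K_S^2]\lesssim\delta^{2(m-|S|)}n^{\Omega(S)}$. ∎

**Lemma 3** *Let $S$ be a set of $q\ge2$ factors of a diagram, and let $\epsilon\geq0$.*

*(i) In a Type I diagram, $\Omega(S)\le\gamma(q-1)$.*

*(ii) In a Type II diagram of cost at most $2\kappa+\epsilon$, $\Omega(S)\le q(\gamma+d\epsilon)$.*

*Proof.* List $S$ with the outer factor first, if it belongs to $S$. Then list the branches by decreasing number of members in $S$, using the order (B3) within each branch. Let $d_t$ be the number of variables that $t$ shares with earlier members of $S$. By (B1)–(B3):

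- $d_t=0$ for the first member;
- $d_t\le d$ for the second member, and for the first member from each branch;
- $d_t\le r\le2d$ for every member.

(i) For each variable, the maximum in the definition of $\Omega$ is at least the cost of the first factor containing it. So $\Omega(S)\le\sum_td_t\lambda_t$.

Each branch costs at most $\kappa/2$. It therefore contributes at most $\gamma$ to this sum if it has one member in $S$, and at most $2\gamma$ if it has more. In both cases it contributes at most $\gamma$ per member. This proves (i) when the outer factor is in $S$.

Otherwise, the first branch contributes $0$, at most $\gamma$, or at most $2\gamma$, according as it has one, two, or at least three members. This again saves one $\gamma$.

(ii) For $S'\subseteq S$, put $\omega(S')=\sum_{t\in S'}|V_t|-|\bigcup_{t\in S'}V_t|$ and $q'=|S'|$. Then $\omega(S')$ is the sum of the $d_t$ computed for $S'$. It vanishes if $q'\le1$, and
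$$\omega(S')\le d+(q'-2)r\le(2q'-3)d\qquad(q'\ge2).\tag{14}$$
With $S_\lambda=\{t\in S:\lambda_t>\lambda\}$, we have
$$\Omega(S)=\int_0^\infty\omega(S_\lambda)\,d\lambda,\qquad\mathrm{cost}(S)=\int_0^\infty|S_\lambda|\,d\lambda.\tag{15}$$

*Suppose $S$ meets at most one branch.* Then it misses a heavy branch, so $\mathrm{cost}(S)\le3\kappa/2+\epsilon$. Since $2q'-3\le q'^2/3$, (14) gives $\omega(S')\le q'qd/3$ for all $S'\subseteq S$. By (15),
$$\Omega(S)\le\frac{qd}3\Big(\frac{3\kappa}2+\epsilon\Big)\le q(\gamma+d\epsilon).$$

*Suppose $S$ meets at least two branches.* We claim that $\omega(S')\le q'qd/4$ for all $S'\subseteq S$.

For a proper subset, this follows from (14) and $2q'-3\le q'(q'+1)/4$. The latter inequality is $(q'-3)(q'-4)\ge0$, which holds for all integers.

For $S'=S$ and $q=2$, the claim is (14). For $S'=S$ and $q\ge3$, the first member from the last branch is in position three or later. Hence
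$$\omega(S)\le2d+(q-3)r\le(2q-4)d\le q^2d/4.$$
This proves the claim. By (15), $\Omega(S)\le(qd/4)(2\kappa+\epsilon)\le q(\gamma+d\epsilon)$. ∎

### E. Proof of Proposition 1

Choose $\epsilon$ so that $d\epsilon=\min(c_1,1-\gamma)/4$. We divide the diagrams into three groups.

**Group 1: Type II, with $m\ge3$ and cost above $2\kappa+\epsilon$.** We discard these. By (10), each is $O(n^{-s(2\kappa+\epsilon)})=O(n^{-(1-\gamma)-s\epsilon})$. Their sum is $O(\rho)$.

**Group 2: Type I, and the other Type II diagrams with $m\ge3$.** By Lemma 3, the quantity $\delta^{2(m-q)}n^{\Omega(S)-q}$, where $q=|S|$, has the following bounds.

| Case | Bound |
|---|---|
| $q=1$ | $n^{-1-2c_1}$ |
| Type I, $q\ge2$ | $n^{-1-(1-\gamma)}$ |
| Type II, $q=2$ | $n^{-2(1-\gamma)+2d\epsilon-2c_1}$ |
| Type II, $q\ge3$ | $n^{-3(1-\gamma-d\epsilon)}$ |

Each is at most $n^{-2c_2}(n^{-1/2}+\rho)^2$, for a constant $c_2\in(0,1)$.

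Split the non-pilot observations into $\lceil n^{c_3}\rceil$ batches, where $c_3=c_2/M^2$. Split each batch into $M^2$ blocks of size $N\asymp n^{1-c_3}$. Each batch gives an unbiased estimate of the sum of Group 2. By Lemma 2 and the triangle inequality, its standard deviation is at most a constant times
$$(\log n)^{M^2}\,n^{c_3M^2/2-c_2}\,(n^{-1/2}+\rho)\ \lesssim\ n^{-c_2/3}(n^{-1/2}+\rho).$$
Take the median over batches. By Chebyshev's and Hoeffding's inequalities, it is within two standard deviations of the target, except with probability at most $\exp(-n^{c_3}/8)$. This is $O(e^{-u})$ if $2c_0<c_3$.

**Group 3: Type II with $m=2$.** These diagrams consist of two heavy branches with one factor each. Put $l_0=\lfloor(\kappa/2)\log_2n\rfloor$. Summing over levels leaves $O(1)$ terms
$$\int w\,[(\Pi_{l_*}-\Pi_{l_0})\psi_1]\,[(\Pi_{l_*}-\Pi_{l_0})\psi_2]\,d\xi,\qquad|V_1\cap V_2|\le d.\tag{16}$$
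Let $\bar l=\lceil\kappa\log_2(n/\sqrt{\log p})\rceil$ and $\Lambda=2^{d\bar l}$. Then
$$l_0\le\bar l\le l_*,\qquad2^{-2s\bar l}\le\rho,\qquad\sqrt{\Lambda u}/n\asymp\rho_u.$$

Subtract from (16) the same expression with $\bar l$ in place of $l_0$. The subtracted quantity is $O(\rho)$ by (10). The term with $\Pi_{l_*}$ in both places cancels. What remains is a signed sum of six terms $\int w\,(\Pi_l\psi_1)(\Pi_{l'}\psi_2)\,d\xi$ with $\min(l,l')\le\bar l$.

Estimate each of these as in Section D, using two blocks of size $N\asymp n$. The error consists of two linear terms and one doubly centered term. The linear terms are centered averages of $O(\delta)$ variables. By Hoeffding's inequality, they are $O(\delta\sqrt{u/n})$ with probability $1-O(e^{-u})$.

By (13), the uncentered kernel of the last term is bounded by a constant times a product of at most $d$ functions $E_{\min(l,l')}$. Its doubly centered version $K$ therefore satisfies
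$$\|K\|_\infty\lesssim\Lambda,\qquad\sup_x\mathrm E|K(x,X')|+\sup_{x'}\mathrm E|K(X,x')|\lesssim1.\tag{17}$$

We use Theorem 3.3 of Giné et al. (2000), in the following form. Let $K$ be bounded with mean zero in each argument, and let $(X_\ell)$ and $(X'_{\ell'})$ be independent i.i.d. samples of size $N$. With probability $1-O(e^{-u})$,
$$\Big|\frac1{N^2}\sum_{\ell,\ell'}K(X_\ell,X'_{\ell'})\Big|\lesssim\frac{\|K\|_2\sqrt u}N+\frac{\|K\|_{\rm op}u}N+\frac{\|K\|_{2,\infty}u^{3/2}}{N^{3/2}}+\frac{\|K\|_\infty u^2}{N^2}.$$
Here $\|K\|_{\rm op}$ is the operator norm on $L_2(P)$, and $\|K\|_{2,\infty}$ is the largest $L_2(P)$ norm with either argument held fixed.

By (17) and Schur's test, $\|K\|_{\rm op}\lesssim1$ and $\|K\|_2\le\|K\|_{2,\infty}\lesssim\sqrt\Lambda$. For small $c_0$, the bound is therefore at most a constant times
$$\rho_u+\frac un+\frac{\rho_uu}{\sqrt n}+\rho_u^2u\ \lesssim\ \rho_u+\frac un .$$

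Let $\widehat{\mathrm{Rem}}$ be the sum of the estimates for Groups 2 and 3. The proposition follows with $c=\min(c_1/2,c_2/3)$. ∎

### F. Proofs of the Upper Bounds

**Proof of Theorem 2.** Let $\Psi$ be one of $\Psi_1,\Psi_2,V_i,V_j$, with influence function $D=\chi-\Psi$. Both $\Psi$ and $D$ are the same for every $W\supseteq W^*$. Let $T_W$ be the average of $\hat\chi$ over the non-pilot observations, plus $\widehat{\mathrm{Rem}}$. Then $T_W-\Psi$ is the centered average of $\hat\chi$ plus $\widehat{\mathrm{Rem}}-\mathrm{Rem}$.

By Hoeffding's inequality, two further bounds hold with probability $1-O(e^{-u})$. Replacing $\hat\chi$ by $\chi$ changes the centered average by $O(\delta\sqrt{u/n})$. Restoring the pilot observations to the average of $D$ changes it by $O(n^{-3/4}\sqrt u)$.

There are $O(p^{4\Delta+2})$ choices of $(I,W)$. Apply these bounds and Proposition 1 with $(4\Delta+3)u$ in place of $u$, and include the probability that a pilot fails. With probability $1-O(e^{-u})$, for all $I$ and all $W\supseteq W^*$ with $|W|\le4\Delta$,
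$$|T_W-T^*|\le\zeta,\qquad T^*=\Psi+\frac1n\sum_\ell D(o_\ell),\qquad\zeta\asymp\rho_u+n^{-1/2-c}.$$

Among sets disjoint from $I$, choose
$$\widehat W\in\arg\min_{|W|\le2\Delta}\ \max_{|W'|\le2\Delta}|T_{W\cup W'}-T_W|,\tag{18}$$
and report $T_{\widehat W}$. The criterion is at most $2\zeta$ at $W^*$, and hence also at $\widehat W$. Therefore
$$|T_{\widehat W}-T^*|\le|T_{\widehat W}-T_{\widehat W\cup W^*}|+|T_{\widehat W\cup W^*}-T^*|\le3\zeta .$$
This proves (1) for $\Psi_1$ and $\Psi_2$, and the same expansion for $V_i$ and $V_j$.

Set $\widehat\Psi_3=\widehat\Psi_1/(\widehat V_i\widehat V_j)^{1/2}$, or $0$ if a variance estimate is not positive. By Hoeffding's inequality and a union bound, its three inputs have error $O(\sqrt{u/n}+\zeta)$ for all $I$, with probability $1-O(e^{-u})$. The square of this error is $O(\zeta)$, and $V_i,V_j$ are bounded below. Taylor's theorem gives (1) for $\Psi_3$.

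It remains to estimate $\sigma_k^I$. Each $D_k^I$ is bounded. For fixed $z$, it is the sum of a function of $y_1$, a function of $y_2$, and $y_1y_2$ times a coefficient that is at least 1. Projecting onto $(y_1-\frac12)(y_2-\frac12)$ shows that $\int(D_k^I)^2dy\ge1/144$. Thus $\sigma_k^I\asymp1$.

For $W\supseteq W^*$, the value of $\sigma_k^I$ computed under $\hat f$ has error $O(\delta)$. Applying rule (18) to these values gives $\hat\sigma_k^I$, again with error $O(\delta)$. ∎

**Upper bound in Theorem 1.** Truncate the estimates to $[-1,1]$, which cannot increase their error. By (1) and Hoeffding's inequality, the largest error is $O(R_{n,p}\sqrt{u/\log p})$ with probability $1-O(e^{-u})$, for $\log p\le u\le n^{c_0}$. Integrating over $u$ bounds its mean by $O(R_{n,p}+\exp(-n^{c_0}))=O(R_{n,p})$. ∎

**Proof of Theorem 3(a).** Here $\gamma<1/2$. Take $u=n^{c_0}$ with $c_0<\min(c,1/2-\gamma)$, and put $Z_I=\sum_\ell D_k^I(o_\ell)/(\sigma_k^I\sqrt n)$. Both choices of $q$ are bounded away from zero and satisfy $q^2=O(n^{c_0})$.

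By Theorem 2, there is an event of probability $1-o(1)$ on which, uniformly in $I$, interval (2) covers if $|Z_I|\le q-o(1/q)$ and fails if $|Z_I|\ge q+o(1/q)$.

The summands of $Z_I$ are uniformly bounded, with variance bounded below. For such sums, Cramér's moderate deviation theorem (Petrov, 1975, Chapter VIII) states that
$$\Pr(|Z_I|>x)=\{1+o(1)\}\Pr(|N(0,1)|>x)$$
uniformly for $0\le x\le n^{1/8}$. Shifting $q$ by $o(1/q)$ multiplies the normal tail by $1+o(1)$. This gives the first statement. A union bound over the $p(p-1)/2$ pairs gives the second. ∎

### G. Proofs of the Lower Bounds

**Proof of Theorem 4.** For small $c_\beta$, we have $\tau\le1/2$ and $P_\tau\in\mathscr M$. Consider one block, with coordinates $(x_i,x_j,z)$ and $z\in[0,1]^d$. We construct a mixture of laws under which $X_i$ and $X_j$ are conditionally independent, and whose $n$-sample divergence from $f_\tau$ satisfies
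$$1+\chi^2\le p^{\,C_1c_\beta^2}\tag{19}$$
for a constant $C_1$.

*Case 1: $\rho\le\sqrt{\log p/n}$.* Use the uniform density. Then $1+\chi^2=(\int1/f_\tau)^n\le\exp(2n\tau^2)$, which gives (19).

*Case 2: $\rho>\sqrt{\log p/n}$.* Now $\tau\le2c_\beta\rho$. Choose $b\in C_c^\infty((-1,1)^d)$ with $\sum_{\ell\in\mathbb Z^d}b(z-\ell)^2=1$. Such a function is obtained by normalizing any bump that is positive on $[-1/2,1/2]^d$. Put $K=\lceil(n/\sqrt{\log p})^\kappa\rceil$. For independent uniform signs $\varsigma_\ell$, $\ell\in\{0,\dots,K\}^d$, define
$$B_\varsigma(z)=\sum_\ell\varsigma_\ell\,b(Kz-\ell),$$
$$g_\varsigma=\{1+\sqrt\tau(2x_i-1)B_\varsigma(z)\}\{1+\sqrt\tau(2x_j-1)B_\varsigma(z)\}.$$

We have $B_\varsigma=O(1)$, $\|B_\varsigma\|_s\lesssim K^s$ and $\tau K^{2s}\lesssim c_\beta$. So for small $c_\beta$, $g_\varsigma$ is a density, and the logarithm of each factor has Hölder norm at most $L$. Each factor involves $r$ features, and the degree is at most $r\le\Delta$. The pair is conditionally independent given $z$.

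Over the random signs, $B_\varsigma(z)$ has mean $0$ and second moment $1$ at every $z$. Hence the mean of $g_\varsigma$ is exactly $f_\tau$. With an independent copy $\varsigma'$,
$$1+\chi^2=\mathrm E(1+Z)^n\le\mathrm E\,e^{nZ},\qquad Z=\int\frac{(g_\varsigma-f_\tau)(g_{\varsigma'}-f_\tau)}{f_\tau}.$$

Given $\varsigma'$, $Z$ has mean zero. Flipping one sign changes $g_\varsigma$ by $O(\sqrt\tau)$ on a set of volume $O(K^{-d})$, and $g_{\varsigma'}-f_\tau=O(\sqrt\tau)$. So it changes $Z$ by $O(\tau K^{-d})$. The bounded differences inequality for moment generating functions gives
$$\log\mathrm E\,e^{nZ}\lesssim n^2\tau^2K^{-d}\lesssim c_\beta^2\,n^2\Big(\frac{\sqrt{\log p}}n\Big)^{2(1-\gamma)+2\gamma}=c_\beta^2\log p.$$
This is (19).

Now choose one of the $J$ blocks uniformly at random and give it this mixture, leaving everything else as under $P_\tau$. All the resulting laws lie in $\mathscr M$. The likelihood ratios of the blocks are independent under $P_\tau^n$, with mean one. If $C_1c_\beta^2\le1$, the overall $\chi^2$ divergence is therefore at most
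$$\frac{p^{\,C_1c_\beta^2}-1}J\le\frac{C_1c_\beta^2\,p}J\le2(r+1)C_1c_\beta^2.$$
Taking $c_\beta$ small makes the total variation at most $\beta$.

For the last assertion, let $g=\min_{I\in\mathcal I}|\Phi^I(P_\tau)|$ and $\hat g=\min_{I\in\mathcal I}|\widehat\Phi^I|$. The loss is at least $(g-\hat g)_+$ under $P_\tau$, and at least $\hat g$ under every law in the mixture. These two lower bounds add up to at least $g$. So the risk under $P_\tau$ and the mixture risk add up to at least $(1-\beta)g$. ∎

**Lower bound in Theorem 1.** Combine Theorem 4, with $\beta=1/2$, and (3). ∎

**Proof of Theorem 3(b).** Apply Theorem 4 with $r+1$ features and $\beta=1/2-\alpha$, and make all other features independent and uniform. Under the resulting $P_\tau$, a valid interval contains $\Psi_k^I(P_\tau)\ge\tau/36$ with probability at least $1-\alpha$. It also contains $0$ with probability at least $1-\alpha-\beta$. Its expected length is therefore at least $(1/2-\alpha)\tau/36$, and $\tau\ge c_\beta n^{-4s/(4s+d)}$. ∎
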